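# The Optimal Exponent for Replacing Membership Queries by Random Examples in Testing Concept Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A tester for a concept class decides whether a target function on $n$ points belongs to the class or is far from all of its members. If a constant number $q$ of membership queries suffices, then so do $O(n^{1-\alpha})$ uniformly random labeled examples, for some $\alpha>0$. Fischer, Lachish and Vasudev conjectured that the correct exponent is $\alpha=1/q$, and Dall'Agnol, Gur and Lachish asked for the optimal conversion. We disprove the conjecture and determine the leading constant. For Boolean classes and testers with completeness $c<1$ and soundness $s>0$, the optimal exponent is

$$\alpha=\frac{1-s/c+o(1)}{q}\qquad(q\to\infty).$$

For the standard error probability $1/3$, this is $(1+o(1))/(2q)$. For non-adaptive one-sided testers with $Q$ labels, where $Q$ is a prime power, we determine the constant within a factor $Q/(Q-1)$. No positive exponent depends on $q$ alone: Boolean classes with three-query one-sided testers can force $\alpha$ arbitrarily close to zero.

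## 1 Introduction

Learning guarantees usually assume that the chosen concept class fits the target function. Property testing checks this assumption from data, often with far fewer labels than learning requires [1]. The most economical testers, however, choose the points to be labeled. If the data have already been collected, only random examples are available.

A query-to-sample conversion turns any tester that chooses its points into one that uses random examples. On a domain of size $n$, known conversions replace $q$ queries by $O(n^{1-\alpha})$ examples. The best possible $\alpha$ measures how much the ability to choose points can be worth.

A simple class suggests an answer. Split the domain into blocks of size $q$ and require even parity on every block. Random examples reveal nothing until they cover a whole block, which takes about $n^{1-1/q}$ examples. Fischer, Lachish and Vasudev [5, after Theorem 1.1] conjectured that $1/q$ is the correct exponent in general, at least for one-sided testers. Dall'Agnol, Gur and Lachish [6, Open Question 3] asked for the optimal sample complexity of a conversion that also handles adaptivity and two-sided error.

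### 1.1 Paper Goal

We seek the optimal exponent, including its leading constant and its dependence on the error probabilities. This involves two tasks: i) simulation, which bounds the number of examples needed to imitate a given tester; and ii) separation, which constructs testable classes on which no algorithm can do better. Our main contribution is to the second task.

### 1.2 Paper Outline and Contributions

Section 2 reviews earlier work, and Section 3 defines the problem. Throughout, $\gamma=1-s/c$.

In Section 4, we show that $\alpha\ge 1/\lfloor q/\gamma\rfloor$. The argument uses known techniques. We give it in full because we need its exact dependence on $c$ and $s$.

In Section 5, we construct hard classes by recursive secret sharing. A three-query Boolean construction already disproves the conjecture. A more careful construction matches Section 4 up to a factor $1+o(1)$, using a large constant number of labels.

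In Section 6, we reduce to Boolean labels without losing a constant factor. This gives the main result, Theorem 5. Section 7 states what remains open.

## 2 Background and Related Methods

### 2.1 Testing with Queries and with Examples

Goldreich, Goldwasser and Ron [1] studied both forms of access and their relation to learning. Balcan et al. [2] and Alon et al. [3] compared forms of label access for particular classes. We consider guarantees that hold for every testable class.

### 2.2 Query-to-Sample Conversions

*Evenly spread queries:* Goldreich and Ron [4] obtained the exponent $1/q$ for proximity-oblivious testers that query all points with comparable probabilities. They also showed that sublinear conversion can fail when the number of labels is exponential in $n$. All label sets in this paper have size independent of $n$.

*Guessing heavily queried labels:* A general tester may concentrate its queries on a small set. Fischer et al. [5] enumerate the possible labels of such a set. Dall'Agnol et al. [6] extend this approach to adaptive algorithms and obtain $\alpha=\Omega(1/(q^2\log^2q))$.

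*Spreadness:* Goldberg, Gur and Saraogi [7] introduced a better choice of the heavy set. For non-adaptive relaxed decoders with success probability $\sigma$, it gives the exponent $1/\lceil q/\sigma\rceil$. They subsequently treated adaptive decoders using a capped Horvitz–Thompson estimator [8]; see also the work on ranked spreadness and sample-based testing cited there. We attribute the order $1/q$, and the approach of Section 4, to this line of work.

*Lower bounds:* For constant label sets, the earlier bounds known to us are the parity bound $n^{1-1/q}$ and the bound $n^{1-1/\Omega(q)}$ of [6]. They do not show whether the error-dependent loss in the conversions is necessary. We prove that it is.

### 2.3 Secret Sharing

Our constructions use Shamir's scheme [12], recursive sharing of shares [13], and sharing schemes derived from linear codes [14]. We amplify detection by bundling symbols, as in Alon et al. [15]. The Boolean encoding uses the connection between bounded indistinguishability and polynomial approximation [16], together with the Chebyshev approximation of AND [17].

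## 3 Problem Definition

### 3.1 Data

Let $\Sigma$ be a finite label set with $|\Sigma|\ge2$. A concept class is a nonempty set $\mathcal C\subseteq\Sigma^{[n]}$. We write $\operatorname{dist}(f,g)$ for the fraction of points where $f$ and $g$ differ. Thus $\operatorname{dist}(f,\mathcal C)$ is the least error that a concept in $\mathcal C$ attains on the target $f$.

A *random example* is a pair $(i,f(i))$ with $i$ uniform in $[n]$. A *$p$-sample* is a pair $(R,f|_R)$, where $R$ contains each point independently with probability $p$.

### 3.2 Testers

Fix $0<s<c\le1$. A *$(q,c,s,\varepsilon)$-tester* for $\mathcal C$ makes at most $q$ membership queries, possibly adaptively. It accepts with probability at least $c$ if $f\in\mathcal C$, and with probability at most $s$ if $\operatorname{dist}(f,\mathcal C)>\varepsilon$. It is *one-sided* if $c=1$.

A $(q,1,1-\gamma,\varepsilon)$-tester yields a $(q,c,s,\varepsilon)$-tester: keep each acceptance only with probability $c$.

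A *passive $\varepsilon$-tester* solves the same decision problem from independent random examples, with two-sided error at most $1/3$.

### 3.3 Problem Definition: The Conversion Exponent

Conversions allow a constant-factor loss in the proximity parameter. Fix any $K>1$; the usual choice is $K=2$ [5, 6].

**Definition 1** (Conversion exponent). Let $\alpha_\Sigma(q,c,s)$ be the supremum of all $\alpha$ with the following property. For every $\varepsilon>0$, every class $\mathcal C\subseteq\Sigma^{[n]}$ with a $(q,c,s,\varepsilon)$-tester has a passive $K\varepsilon$-tester using $O(n^{1-\alpha})$ examples. The hidden constant may depend on everything except $n$ and $\mathcal C$.

Define $\alpha^{\rm na}_\Sigma$ in the same way for non-adaptive testers. Then $\alpha_\Sigma\le\alpha^{\rm na}_\Sigma$.

### 3.4 Assumptions

We use the conventions of the earlier conversions.

- *Known class:* The passive tester may depend on the class and on its query tester.
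- *Unrestricted computation:* Only labels are counted.
- *Order of limits:* All parameters are fixed as $n\to\infty$. Limits in $q$ are taken afterwards.

## 4 Inverse Probability Weighting View

Let $w_f(S)$ be the probability that a query algorithm, run on $f$, queries exactly the set $S$ and accepts. This number depends only on $f|_S$, even for an adaptive algorithm. Indeed, for fixed coins, a run that queries $S$ is unaffected by labels outside $S$. Hence

$$\sum_S w_f(S)\frac{\mathbb I(S\subseteq R)}{p^{|S|}}$$

is computable from a $p$-sample and is unbiased for the acceptance probability. These are Horvitz–Thompson weights [9], which von Kleist et al. [10] use to evaluate adaptive acquisition policies on incomplete records.

Heavily queried points can make the variance large. Guessing their labels gives the following bound.

**Theorem 1** (Simulation). *Let $\mathcal Y,\mathcal N\subseteq\Sigma^{[n]}$ and $\rho\in(0,1]$. Suppose that a $q$-query algorithm accepts every member of $\mathcal Y$ with probability at least $c$, and accepts every function within distance $\rho$ of $\mathcal N$ with probability at most $s$. Then*

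$$O\big(n^{1-1/\lfloor q/\gamma\rfloor}\log n\big)$$

*random examples distinguish $\mathcal Y$ from $\mathcal N$ with error at most $1/3$. The constant depends only on $q,c,s,\rho,|\Sigma|$.*

The proof is in Appendix A. The hypothesis is the robustness condition of [6]. For a tester, take $\mathcal Y=\mathcal C$, let $\mathcal N$ contain the functions at distance greater than $K\varepsilon$, and put $\rho=\min\{1,(K-1)\varepsilon\}$. We obtain

$$\alpha_\Sigma(q,c,s)\ge\frac1{\lfloor q/\gamma\rfloor}\ge\frac\gamma q. \tag{1}$$

## 5 Recursive Secret Sharing View

To see why the factor $\gamma$ in (1) should be necessary, consider a chain of $m$ encodings. Each encoding hides the preceding one, so the difficulty for a passive tester accumulates along the chain. An incorrect input must break at least one link, and a query tester can find it with probability about $\gamma$ by inspecting a $\gamma$ fraction of the links. We now build classes with this behavior.

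### 5.1 Hidden Pairs

Consider distributions $P_0,P_1$ on $\Sigma^{[n]}$, defined for infinitely many $n$.

**Definition 2** (Hidden pair). The pair is *$N$-hidden* if, for every $\beta>1/N$, the total variation distance between the laws of an $n^{-\beta}$-sample under $P_0$ and $P_1$ tends to zero.

**Lemma 1** (From samples to examples). *If the pair is $N$-hidden and $\alpha>1/N$, then every algorithm using $M=O(n^{1-\alpha})$ random examples distinguishes it with advantage $o(1)$.*

*Proof.* Choose $1/N<\beta<\alpha$ and put $p=n^{-\beta}$. Since $M=o(pn)$, we have $|R|\ge M$ with probability $1-o(1)$.

On this event, draw the repetition pattern of $M$ independent uniform points. Assign its distinct entries a uniformly random sequence of distinct points of $R$. The law of $R$ is permutation invariant, so the resulting points are independent and uniform on $[n]$. Thus a $p$-sample simulates the examples with error $o(1)$. ∎

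### 5.2 The Sharing Forest

A *$(B,t)$-sharing scheme* over a finite field $\mathbb F$ maps a secret in $\mathbb F$ to a random vector in $\mathbb F^B$. The law of any $t$ coordinates must be independent of the secret.

For a prime $|\mathbb F|>B>t\ge1$, Shamir's scheme has this property. It outputs $(P(1),\dots,P(B))$, where $P$ is a uniform polynomial of degree at most $t$ whose constant term is the secret.

The *sharing forest* has $m$ layers of *blocks*, each consisting of $B$ *positions*. Layer 1 has $k$ blocks, which are the roots of $k$ trees. Every position in layer $\ell<m$ is the *parent* of $k$ blocks in layer $\ell+1$. Thus layer $\ell$ has

$$n_\ell=k(Bk)^{\ell-1}$$

blocks.

For $b\in\{0,1\}$, generate an assignment $X^b$ from the roots downwards. Each root is an independent sharing of $b$. Each other block is a fresh sharing of the value at its parent.

A *layout of load $W$* turns assignments into functions on $[n]$. Each domain point *touches* at most one position in each tree, and its label is a fixed function of the values that it touches. Each position is touched by at most $W$ points.

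**Lemma 2** (Accumulation of privacy). *Fix $B$, $m$ and $t\ge1$, and let $k\to\infty$. For any layout with $n\ge k^m$ and load $W=k^{o(1)}$, the distributions induced by $X^0$ and $X^1$ are $mt$-hidden.*

*Proof.* Fix $\beta>1/(mt)$. Put $p=n^{-\beta}$ and $u=Wp$. Then $u\to0$ and $ku^t\to0$. For large $k$, therefore,

$$2^B(2u)^{t+1}\le u/k. \tag{2}$$

Given $R$, make the following definitions from layer $m$ upwards. A position is *exposed* if a point of $R$ touches it or one of its child blocks is broken. A block is *broken* if more than $t$ of its positions are exposed.

Within one tree, distinct positions are touched by disjoint sets of domain points. The exposure events for the positions of a block are consequently independent.

We claim that each position is exposed with probability at most $2u$. This holds in layer $m$. If it holds in a layer, then (2) bounds the probability that a given block there is broken by $u/k$. A position in the preceding layer is then exposed with probability at most $u+k(u/k)=2u$. This proves the claim, and shows that some root is broken with probability at most $u$.

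Now fix $R$ for which no root is broken. The exposed values in layer 1 have the same joint law for both values of $b$.

Conditional on layers $1,\dots,\ell$, the blocks of layer $\ell+1$ are independent. The exposed values of an unbroken block have a fixed law. The law of a broken block depends only on its parent, which is exposed. By induction, the joint law of all exposed values is independent of $b$.

These values determine the sample. The total variation distance is therefore at most $u=o(1)$. ∎

### 5.3 Separations for a Fixed Number of Queries

**Theorem 2** (Three queries). *For every $m\ge1$ and infinitely many $n$, there is a linear class $\mathcal C\subseteq\mathbb F_2^{[n]}$ with the following properties.*

1. *A non-adaptive three-query algorithm always accepts members of $\mathcal C$, and rejects every $f$ with probability at least $\operatorname{dist}(f,\mathcal C)/m$.*
2. *For no $\alpha>1/m$ do these classes have passive $2^{-m-1}$-testers using $O(n^{1-\alpha})$ examples.*

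*Proof.* Share a bit as two uniform bits whose sum is that bit. This is a $(2,1)$-sharing scheme. Let the domain be the set of forest positions.

Call a block *satisfied* if its sum equals the value of its parent, where the parent value of a root is defined to be 0. Let $\mathcal C$ consist of the assignments that satisfy every block. The tester checks a uniform block in a uniform layer.

Let $\delta_\ell$ be the fraction of unsatisfied blocks in layer $\ell$. Repair the assignment from the roots downwards. Keep a block if it was satisfied and its parent has not changed, and otherwise replace it by a correct pair.

The fractions $e_\ell$ of changed positions satisfy $e_\ell\le e_{\ell-1}+\delta_\ell$, with $e_0=0$. Thus $\operatorname{dist}(f,\mathcal C)\le\sum_\ell\delta_\ell$, which proves part 1.

We always have $X^0\in\mathcal C$. Compare $X^1$ with any member of $\mathcal C$. They differ in at least one position of each root. Wherever they differ, they also differ in at least one position of each child block. Hence they differ on at least a $2^{-\ell}$ fraction of layer $\ell$, and $\operatorname{dist}(X^1,\mathcal C)\ge2^{-m}$. Lemmas 1 and 2 give part 2. ∎

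Taking $m=4$ disproves the conjectured exponent $1/3$ for three-query one-sided testers. Letting $m$ grow rules out every positive exponent that depends only on $q$.

With more labels, the dependence on small $\gamma$ in (1) has the correct order for every $q\ge4$.

**Theorem 3** (Linear dependence on $\gamma$). *If $q\ge4$ and $\gamma\le1/(2K)$, there is a finite $\Sigma$ such that*

$$\frac{\gamma}{q}\le\alpha_\Sigma(q,c,s)\le\alpha^{\rm na}_\Sigma(q,c,s)\le\frac{20K\gamma}{q}.$$

The proof is in Appendix B.

### 5.4 A Separation with the Sharp Constant

To remove the constant-factor loss, an inspection of a faulty layer must succeed with probability close to one. It must do so even when few blocks are faulty, and it must cost little more than $t$ queries. We achieve this by storing symbols from several trees in one label.

**Theorem 4** (Sharp separation with many labels). *Let $0<\gamma_0<1$, $\kappa>\gamma_0$ and $K_0>1$. There are a finite label set $\Gamma$, a number $\varepsilon>0$, and positive integers $q_0,N_0$ with $q_0/N_0<\kappa$, such that the following exist for infinitely many $n$:*

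1. *a class $\mathcal C\subseteq\Gamma^{[n]}$ with a non-adaptive $(q_0,1,1-\gamma_0,\varepsilon)$-tester;*
2. *an $N_0$-hidden pair $(P_0,P_1)$, with $P_0$ supported on $\mathcal C$ and $P_1$ supported at distance greater than $K_0\varepsilon$ from $\mathcal C$.*

The proof is in Appendix C.

## 6 The Optimal Exponent for Boolean Labels

We next replace each label of Theorem 4 by a word over a smaller label set. To preserve the leading constant, learning anything about the original label must require almost as many coordinates as decoding it does.

### 6.1 Problem Reformulation

**Definition 3** (Encoding). An *$(h,d,\tau,\delta)$-encoding of $\Gamma$ over $\Sigma$* consists of a map $\operatorname{dec}:\Sigma^h\to\Gamma$ and distributions $(\mu_z)_{z\in\Gamma}$ on $\Sigma^h$ such that:

1. a deterministic algorithm computes $\operatorname{dec}$ with at most $d$ queries;
2. every word can be made to decode to any prescribed $z$ by changing at most one coordinate;
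3. a word drawn from $\mu_z$ decodes to $z$ with probability at least $1-\delta$;
4. on any set of fewer than $\tau$ coordinates, the marginal of $\mu_z$ is exactly independent of $z$.

Exactness in condition 4 matters because even a tiny fixed bias can become detectable as $n\to\infty$.

**Lemma 3** (Composition). *Take the objects in Theorem 4 with $K_0=K+2$. Suppose that $\Gamma$ has an $(h,d,\tau,\delta)$-encoding over $\Sigma$, and that*

$$\sqrt\delta<\gamma_0,\qquad q_0\sqrt\delta+\frac\delta\varepsilon\le\frac16,\qquad c\le1-\sqrt\delta,\qquad \frac sc\ge\frac{1-\gamma_0}{1-\sqrt\delta}. \tag{3}$$

*Then $\alpha_\Sigma(q,c,s)\le1/(N_0\tau)$ for every $q\ge q_0d$. If $d=h$, the same bound holds for $\alpha^{\rm na}_\Sigma$.*

*Proof.* Let $T$ be the tester of Theorem 4. Let $\mathcal C_1$ consist of the functions that $T$ rejects with probability at most $\sqrt\delta$. This class contains $\mathcal C$, and each of its members is within distance $\varepsilon$ of $\mathcal C$.

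View $F\in\Sigma^{[nh]}$ as $n$ words and decode them separately. Define

$$\mathcal C'=\{F:\operatorname{dec}F\in\mathcal C_1\}.$$

Changing a decoded label requires at least one coordinate change, and by condition 2 one change suffices. Therefore

$$\operatorname{dist}(F,\mathcal C')=\operatorname{dist}(\operatorname{dec}F,\mathcal C_1)/h. \tag{4}$$

*Query tester.* Run $T$ on $\operatorname{dec}F$, and keep an acceptance with probability $c/(1-\sqrt\delta)$. By (3) and (4), this is a $(q_0d,c,s,\varepsilon/h)$-tester for $\mathcal C'$. If $d=h$, it can read whole words non-adaptively.

*Hard distributions.* Define $P'_b$ by drawing $f\sim P_b$ and then drawing word $i$ independently from $\mu_{f(i)}$.

Under $P'_0$, the expected probability that $T$ rejects $\operatorname{dec}F$ is at most $q_0\delta$. Thus $F\in\mathcal C'$ except with probability at most $q_0\sqrt\delta$.

Under $P'_1$, we have $\operatorname{dist}(\operatorname{dec}F,f)\le\varepsilon$ except with probability at most $\delta/\varepsilon$. When this holds,

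$$\operatorname{dist}(\operatorname{dec}F,\mathcal C_1)>(K+2)\varepsilon-2\varepsilon=K\varepsilon.$$

A passive $K\varepsilon/h$-tester consequently distinguishes $P'_0$ from $P'_1$ with advantage at least $1/6$.

*Hiding.* Let $\beta>1/(N_0\tau)$ and $p=(nh)^{-\beta}$. Call a word *opened* if at least $\tau$ of its coordinates are sampled. Words are opened independently with a common probability $p_1\le2^hp^\tau$.

A $p_1$-sample of $f$ simulates a $p$-sample of $F$, as follows. Declare the sampled points to be the opened words, and draw the sampled coordinates conditionally on this choice. Draw each opened word from its known distribution $\mu_{f(i)}$. For every other word, use one fixed distribution $\mu_z$; condition 4 makes this exact.

For large $n$, we have $p_1\le n^{-\beta'}$ for some fixed $\beta'>1/N_0$. Discarding sampled points cannot increase total variation distance, so $(P'_0,P'_1)$ is $N_0\tau$-hidden. Lemma 1 completes the proof. ∎

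### 6.2 Two Encodings

**Lemma 4** (Linear encoding). *Let $\Sigma=\mathbb F_Q$ and choose $l\ge1$ with $Q^l\ge|\Gamma|$. For every positive multiple $h$ of $Q^l$, there is an $(h,h,(1-1/Q)h,0)$-encoding of $\Gamma$ over $\Sigma$.*

*Proof.* Let the columns of an $l\times h$ matrix $M$ list all vectors of $\mathbb F_Q^l$ equally often. Fix a surjection $\pi:\mathbb F_Q^l\to\Gamma$ and preimages $v_z\in\pi^{-1}(z)$. Put $\operatorname{dec}(u)=\pi(Mu)$, and let $\mu_z$ be uniform on $\{u:Mu=v_z\}$.

Conditions 1 and 3 are immediate. Condition 2 holds because every vector is a column of $M$.

Every nontrivial linear combination of the rows has exactly $(1-1/Q)h$ nonzero entries. For a smaller coordinate set $J$, the map $u\mapsto(Mu,u|_J)$ is therefore surjective. Thus $u|_J$ is uniform under every $\mu_z$. ∎

For Boolean labels, this encoding loses a factor of two. Adaptive decoding with a small error removes the loss.

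**Lemma 5** (Address encoding). *For every finite $\Gamma$ and every $\Sigma$ with $|\Sigma|\ge2$, there is a constant $E$ such that, for all large integers $r$, there is an encoding of $\Gamma$ over $\Sigma$ with*

$$d=r+E,\qquad \tau=r-\lceil r^{2/3}\rceil,\qquad \delta=\exp(-\Omega(r^{1/6})).$$

*Proof.* It suffices to treat bits. For larger $\Sigma$, read labels through a surjection onto $\{0,1\}$ and generate them using fixed preimages.

*Step 1: The decoder.* Lemma 4 supplies a map $\psi:\{0,1\}^E\to\Gamma$ satisfying condition 2. A word consists of an address $x\in\{0,1\}^r$ and a table $y=(y_a)_{a\in\{0,1\}^r}$ of $E$-bit cells. Set

$$\operatorname{dec}(x,y)=\psi(y_x).$$

This satisfies conditions 1 and 2.

All densities and expectations below refer to the uniform distribution. Fix $v_z\in\psi^{-1}(z)$ and put

$$u_z(v)=2^E\mathbb I(v=v_z)-1.$$

Then $u_z$ has mean zero and $|u_z|\le2^E$. The probability density $1+u_z(y_x)$ always decodes correctly, but its individual cells are biased. We cancel this bias with a small correction.

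*Step 2: A function with vanishing subcube averages.* Let $e=\lceil r^{2/3}\rceil$, let $T_e$ be the Chebyshev polynomial of degree $e$, and write $|x|$ for Hamming weight. Define

$$\zeta=\frac1{T_e(r/(r-1))},\qquad \varphi(x)=\zeta\,(-1)^{|x|}\,T_e\!\left(\frac{r-|x|}{r-1}\right).$$

We have $\varphi(0)=1$ and $|\varphi(x)|\le\zeta$ for $x\ne0$. The inequality $T_e(1+v)\ge\frac12(1+\sqrt{2v})^e$ for $v\ge0$ gives $\zeta=\exp(-\Omega(r^{1/6}))$.

Moreover, $\varphi$ is parity times a polynomial of degree at most $e$. It therefore averages to zero on every subcube of dimension greater than $e$.

*Step 3: The correction.* For $\lambda\in[-1,1]$, define

$$G_{z,\lambda}(x,y)=\prod_{a\ne x}\left(1+\frac{\lambda\,\varphi(x\oplus a)\,u_z(y_a)}{2^E\zeta}\right).$$

For each $x$, the factors are nonnegative, independent and have mean one. Thus $G_{z,\lambda}$ is a probability density.

Bernstein's inequality states that $|P'(0)|\le r\max_{[-1,1]}|P|$ for every real polynomial $P$ of degree at most $r$. By finite-dimensional duality, there are finitely many $\lambda_i\in[-1,1]$ and real weights $\omega_i$ such that

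$$\sum_i|\omega_i|\le r,\qquad P'(0)=\sum_i\omega_iP(\lambda_i)\quad\text{whenever }\deg P\le r.$$

Set $\Delta_z=2^E\zeta\sum_i\omega_iG_{z,\lambda_i}$. Then $\mathbb E|\Delta_z|\le2^E\zeta r$.

Let $J$ be a set of at most $r$ cells. Averaging $G_{z,\lambda}$ over the other cells leaves a polynomial in $\lambda$ of degree at most $r$. The weights extract its linear coefficient, so

$$\mathbb E[\Delta_z\mid x,y_J]=\sum_{a\in J\setminus\{x\}}\varphi(x\oplus a)u_z(y_a).$$

Since $\varphi(0)=1$, it follows that

$$\mathbb E[1+u_z(y_x)+\Delta_z\mid x,y_J]=1+\sum_{a\in J}\varphi(x\oplus a)u_z(y_a). \tag{5}$$

A set of fewer than $r-e$ bits meets at most $r$ cells and leaves more than $e$ address bits free. Averaging (5) over those address bits gives exactly 1. Hence the signed density $1+u_z(y_x)+\Delta_z$ has uniform marginals on all such sets. In particular, it has mean one.

*Step 4: Nonnegativity.* Put $Z=\sum_{z'\in\Gamma}|\Delta_{z'}|$, and let $\mu_z$ have density

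$$\frac{1+u_z(y_x)+\Delta_z+Z}{1+\mathbb EZ}.$$

This is a probability density. Since $Z$ does not depend on $z$, condition 4 holds.

The numerator is at least $1+u_z(y_x)$. Decoding therefore succeeds with probability at least

$$\frac1{1+\mathbb EZ}\ge1-|\Gamma|\,2^E\zeta r.$$

This proves condition 3 with the stated $\delta$. ∎

### 6.3 The Exponent

**Theorem 5** (Optimal conversion exponent). *Fix $K>1$ and $0<s<c\le1$, and put $\gamma=1-s/c$.*

1. *If $c<1$, then for every finite $\Sigma$ with $|\Sigma|\ge2$,*

$$\lim_{q\to\infty}q\,\alpha_\Sigma(q,c,s)=\gamma.$$

2. *If $|\Sigma|=Q$ is a prime power, then, also when $c=1$,*

$$\gamma\le\liminf_{q\to\infty}q\,\alpha_\Sigma(q,c,s)\le\limsup_{q\to\infty}q\,\alpha^{\rm na}_\Sigma(q,c,s)\le\frac{Q}{Q-1}\,\gamma.$$

*Proof.* The lower bounds follow from (1). For the upper bounds, fix $\kappa>\gamma$ and choose $\gamma<\gamma_0<\min\{\kappa,1\}$. Apply Theorem 4 with $K_0=K+2$. Its parameters $\Gamma,\varepsilon,q_0,N_0$ remain fixed as $q$ grows.

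For part 1, use Lemma 5 with $r=\lfloor q/q_0\rfloor-E$. Then

$$q_0d\le q,\qquad \tau=(1-o(1))q/q_0,\qquad \delta\to0.$$

Since $c<1$ and $\gamma_0>\gamma$, all conditions in (3) hold for large $q$. Lemma 3 gives

$$\limsup_{q\to\infty}q\,\alpha_\Sigma(q,c,s)\le q_0/N_0<\kappa.$$

For part 2, use Lemma 4 with $h=Q^l\lfloor q/(q_0Q^l)\rfloor$. Here $\delta=0$, so (3) holds even if $c=1$. Also $d=h$ and $\tau=(1-1/Q-o(1))q/q_0$. Lemma 3 bounds the limit superior by $\kappa Q/(Q-1)$.

Letting $\kappa\downarrow\gamma$ proves both parts. ∎

Theorem 1 applies to all robust local algorithms, and testers are a special case of these. Part 1 therefore also answers [6, Open Question 3] to first order. With error probability $1/3$, the optimal exponent is $(1+o(1))/(2q)$.

## 7 Discussion and Future Work

*1) When is the exponent $1/q$ available?* If $s/c<1/(q+1)$, then $\lfloor q/\gamma\rfloor=q$, and Theorem 1 attains the conjectured bound up to a logarithm. Fixed error behaves differently. For one-sided non-adaptive testers with error $1/3$ and four labels, Theorem 5 gives $\alpha\le(8/9+o(1))/q$.

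*Conclusion:* The order $1/q$ is correct at fixed error, but the constant depends on that error.

*2) Does a weaker proximity guarantee help?* The constant in Theorem 5 does not depend on $K$. In our hard classes, $\varepsilon$ depends on the fixed parameters, including $q$ and $K$, but not on $n$.

*Conclusion:* No constant-factor relaxation of proximity improves the leading constant.

*3) Which cases remain open?* We do not determine the exact exponent for each fixed $q$. For a fixed label set, our sharp result also uses adaptivity and imperfect completeness. If either is forbidden, the bounds leave a factor $Q/(Q-1)$.

*Conclusion:* For Boolean testers that are one-sided or non-adaptive, the leading constant is known only to lie between $\gamma$ and $2\gamma$.

## 8 Conclusion

Replacing $q$ membership queries by random examples has optimal exponent $(1-s/c+o(1))/q$ for Boolean testers with $0<s<c<1$. The conjectured exponent $1/q$ fails already for three-query one-sided testers. The loss arises because a query tester can inspect a fraction of the layers of a recursive encoding, while every layer adds to the difficulty of testing from random examples.

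## Appendix A. Proof of Theorem 1

The choice of heavy set in Step 3 follows [7]. Step 4 caps loads, as suggested by the estimator of [8]. Counting disjoint tuples is a standard device for upper tails; see [11].

We may assume that $n$ is large. Define

$$N=\lfloor q/\gamma\rfloor,\qquad a=c\left(1-\frac q{N+1}\right),\qquad \eta=\frac{a-s}{4}.$$

Since $N+1>q/\gamma$, we have $\eta>0$. Put

$$b=(\rho n/q)^{1/N},\qquad \Lambda=\ln(n|\Sigma|+1),\qquad p=\frac{120q\Lambda}{\eta^3b},\qquad r_j=\left\lceil\frac{2qb^j\Lambda}{\eta}\right\rceil.$$

For large $n$, we have $b>1$, $p\le1/2$ and $pb\ge2$.

**Step 1: The algorithm.** Given a $p$-sample, enumerate every $j\in\{0,\dots,N\}$, every set $A$ with $|A|\le qb^j$, and every labeling of $A$. Let $g$ be $f$ with this labeling substituted on $A$. Define

$$\widehat w(S)=w_g(S)\frac{\mathbb I(S\setminus A\subseteq R)}{p^{|S\setminus A|}}.$$

These numbers are computable from the sample and the guessed labels.

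Say that $S$ and $S'$ *conflict* if they intersect outside $A$. Let

$$U=\sum_{(S_1,\dots,S_{r_j})}\ \prod_{i=1}^{r_j}\widehat w(S_i),$$

where the sum ranges over ordered tuples in which no two entries conflict. Accept if $U\ge(s+\eta)^{r_j}$ for some enumerated choice.

**Step 2: Soundness.** Let $f\in\mathcal N$. Every enumerated set has $|A|\le\rho n$, so $\sum_Sw_g(S)\le s$.

The factors in each summand of $U$ are independent. Hence $\mathbb EU\le s^{r_j}$, and Markov's inequality gives

$$\Pr[U\ge(s+\eta)^{r_j}]\le\left(\frac{s}{s+\eta}\right)^{r_j}\le e^{-\eta r_j}\le e^{-2qb^j\Lambda}.$$

For a given $j$, there are at most $e^{qb^j\Lambda}$ choices of $A$ and its labeling. The total acceptance probability is at most $(N+1)/n$.

**Step 3: Choosing the heavy set.** Let $f\in\mathcal Y$, write $w=w_f$, and put

$$d(i)=\sum_{S\ni i}w(S).$$

Then $d(i)\le1$ and $\sum_i d(i)\le q$. Give $i$ level $l$ if $b^{-l-1}<d(i)\le b^{-l}$, and level $\infty$ if $d(i)=0$.

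Call $j$ *bad* for $S$ if, for some $u\ge1$, at least $u$ elements of $S$ have levels in $\{j,\dots,j+u-1\}$.

At most $|S|$ values of $j\ge0$ are bad. To see this, repeatedly take the smallest bad value not yet covered, together with an interval witnessing it. The chosen intervals are disjoint and cover all bad values. Each interval contains the levels of at least as many elements of $S$ as its length.

By averaging, there is a $j\in\{0,\dots,N\}$ such that the family $\mathcal G$ of query sets for which $j$ is not bad satisfies $w(\mathcal G)\ge a$. Take

$$A=\{i:d(i)>b^{-j}\}$$

with its true labels. This choice is enumerated because $|A|\le qb^j$.

For $S\in\mathcal G$, list $S\setminus A$ as $i_1,i_2,\dots$ in nondecreasing order of level. Then $i_u$ has level at least $j+u$, so

$$d(i_u)\le b^{-j-u}. \tag{6}$$

**Step 4: Completeness.** Let $L(S)$ be the total $\widehat w$-weight of the sets that conflict with $S$.

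If $i_u$ is the last listed element belonging to $S'$, then $|(S\cap S')\setminus A|\le u$. For $S\in\mathcal G$, equation (6) therefore gives

$$\begin{aligned}
\mathbb E[L(S)\mid S\setminus A\subseteq R]
&=\sum_{S'\text{ conflicting with }S}w(S')\,p^{-|(S\cap S')\setminus A|}\\
&\le\sum_u d(i_u)p^{-u}
\le\frac{2b^{-j}}{pb}=:\nu.
\end{aligned}$$

Nonconflicting sets have independent weights. It follows that $\operatorname{Var}\widehat w(\mathcal G)\le\nu$, and hence

$$\Pr[\widehat w(\mathcal G)<a-\eta]\le\nu/\eta^2.$$

Delete from $\mathcal G$ every set with $L(S)>\eta/r_j$. By conditional Markov inequalities, the expected deleted weight is at most $\nu r_j/\eta$. The deleted weight thus exceeds $\eta$ with probability at most $\nu r_j/\eta^2$.

Since $r_j\le3qb^j\Lambda/\eta$, the two failure probabilities sum to at most

$$\frac{2\nu r_j}{\eta^2}\le\frac{12q\Lambda}{\eta^3pb}=\frac1{10}.$$

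Otherwise, the remaining family has weight at least $a-2\eta$. Choose the entries of a tuple from this family one at a time. At every step, the earlier entries exclude weight at most $\eta$. Therefore

$$U\ge(a-3\eta)^{r_j}=(s+\eta)^{r_j},$$

and the algorithm accepts.

**Step 5: Random examples.** Draw a Poisson number of examples with mean $-n\ln(1-p)\le2pn$. Their distinct points form a $p$-sample. Stopping if the number exceeds $3pn$ adds $o(1)$ error. The total number of examples is $O(n^{1-1/N}\log n)$. ∎

## Appendix B. Proof of Theorem 3

Only the last inequality remains to be proved. Put

$$t=\lfloor q/2\rfloor-1\ge q/5,\qquad m=\left\lfloor\frac1{2K\gamma}\right\rfloor\ge\frac1{4K\gamma}.$$

Use Shamir's scheme with $B>2mt$ shares over a prime field $\Sigma$ of size greater than $B$. Include only the first $t+1$ positions of each block in the domain. All $B$ positions retain their child blocks.

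A function on this domain determines, by interpolation, a polynomial of degree at most $t$ for each block. It thus determines values at all positions. Call a block *satisfied* if its constant term equals its parent value, taken to be 0 for a root. Let $\mathcal C$ consist of the functions that satisfy every block.

The tester checks a uniform block in a uniform layer. It reads that block and the block containing its parent, using at most $2(t+1)\le q$ queries. Let $\delta_\ell$ be the fraction of unsatisfied blocks in layer $\ell$.

Repair the function from the roots downwards. Keep a block if it was satisfied and the block containing its parent was kept. Otherwise, adjust one stored share to obtain the required constant term. This is possible because its Lagrange coefficient at 0 is nonzero.

In each layer, at most a $\sum_\ell\delta_\ell$ fraction of blocks is not kept. Hence

$$\Pr[\text{reject}]=\frac1m\sum_\ell\delta_\ell\ge\frac{t+1}{m}\operatorname{dist}(f,\mathcal C).$$

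For $\varepsilon=1/(2K(t+1))$, this is a $(q,1,1-\gamma,\varepsilon)$-tester. Section 3.2 turns it into a $(q,c,s,\varepsilon)$-tester.

The function induced by $X^0$ lies in $\mathcal C$. Compare the function induced by $X^1$ with any member of $\mathcal C$. Their polynomials differ at every root, and distinct polynomials agree on at most $t$ of the $B$ positions. In layer $\ell$, their polynomials therefore differ on at least a fraction

$$(1-t/B)^{\ell-1}>1/2$$

of the blocks. Each such block contains a differing stored share. The distance exceeds $1/(2(t+1))=K\varepsilon$.

Lemmas 1 and 2 now give $\alpha^{\rm na}_\Sigma(q,c,s)\le1/(mt)\le20K\gamma/q$. ∎

## Appendix C. Proof of Theorem 4

**Step 1: Parameters.** Choose positive integers $g<m$ with $\gamma_0<g/m<\kappa$. Then choose $\theta\in(0,1/2)$ such that

$$(1-2\theta)\frac gm\ge\gamma_0,\qquad \frac{g}{(1-\theta)m}<\kappa.$$

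Set

$$\varepsilon=\frac{\theta^m}{2K_0},\qquad \xi=\frac{\varepsilon}{2m+2},\qquad D=\left\lceil\frac{\ln(2/\theta)}{\xi}\right\rceil,\qquad L=\left\lceil\frac2{\theta^2}\right\rceil.$$

Choose an integer $H$ with $1-(1-\xi\theta)^H\ge\gamma_0$. None of these parameters depends on the block size $B$. Put

$$t=\lfloor(1-\theta)B\rfloor,\qquad N_0=mt,\qquad q_0=g(B+D)+H\big(m(D+1)+2\big).$$

As $B\to\infty$, the ratio $q_0/N_0$ tends to $g/((1-\theta)m)$. Fix $B$ large enough that $t\ge1$ and $q_0/N_0<\kappa$.

Use the sharing forest with Shamir's scheme over a prime field $\mathbb F$ of size greater than $B$. Let $k\to\infty$ through multiples of $D$, and put $V=\lceil\ln k\rceil$.

Call an assignment *valid* if every block lists the values of a polynomial of degree at most $t$ whose constant term is the parent value. As before, this value is 0 for a root.

**Step 2: Bundles.** Divide the trees into $D$ equal groups. A *bundle* is a tuple of $D$ blocks from the same layer, one from each group.

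For large $k$, each layer $\ell$ has a list of $Ln_\ell$ bundles with the following properties.

- *Hitting:* Every set of at least $\xi n_\ell$ blocks meets at least a $1-\theta$ fraction of the list.
- *Bounded load:* Every block occurs in at most $V$ bundles.

To prove this, choose the bundles independently and uniformly. If a set of blocks has densities $\xi_1,\dots,\xi_D$ in the groups, with average at least $\xi$, then a bundle misses it with probability

$$\prod_i(1-\xi_i)\le e^{-\xi D}\le\theta/2.$$

By Hoeffding's inequality, more than a $\theta$ fraction of the list misses it with probability at most $e^{-L\theta^2n_\ell/2}\le e^{-n_\ell}$. A union bound over at most $2^{n_\ell}$ sets gives the hitting property with probability $1-o(1)$.

The number of occurrences of a block is binomial with mean $LD$. It is at least $V$ with probability at most $(LD)^V/V!=k^{-\omega(1)}$. There are polynomially many blocks in $k$, so the load property also holds with probability $1-o(1)$. Fix lists with both properties.

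**Step 3: The class.** Let $\Gamma=\mathbb F^D$. The domain has three types of points.

- There is one *core point* for each forest position. It stores the value at that position.
- There are $V$ *copy points* for each position in layer $m$. Each stores the value at that position.
- There is one *bundle point* for each listed bundle and each $j\in[B]$. It stores the $D$ values at position $j$ of the bundled blocks.

At core and copy points, only the first coordinate of the label is used. The other coordinates are unconstrained. Let $\mathcal C$ consist of all functions that store a valid assignment in this way.

The fraction of points that are not copy points is $O(1/V)$. We take $k$ large enough that it is at most $\xi$.

**Step 4: The tester.** Perform all of the following checks, and reject if any fails.

1. In each layer, independently choose $H$ uniform bundle points. Compare each with its $D$ core points.
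2. Independently choose $H$ uniform copy points. Compare each with its core point.
3. Choose a uniform set of $g$ layers, and one uniform listed bundle in each. Read its $B$ bundle points and the core points at its at most $D$ parents. For each bundled block, check that the stated values form a polynomial of degree at most $t$ with the required constant term.

This tester is non-adaptive, uses at most $q_0$ queries, and always accepts members of $\mathcal C$.

**Step 5: Soundness.** Suppose that $f$ is rejected with probability less than $\gamma_0$. We show that $\operatorname{dist}(f,\mathcal C)\le\varepsilon$.

Let $x$ be the assignment stored at the core points. By the choice of $H$, less than a $\xi\theta$ fraction of the copy points disagree with $x$. The same holds for the bundle points of each layer. In each layer, therefore, at most a $\theta$ fraction of bundles have more than $\xi B$ disagreeing points.

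Call a block *repairable* if some polynomial of degree at most $t$ has the constant term required by $x$ and agrees with $x$ on all but at most $\xi B$ positions of that block. If a bundle has at most $\xi B$ disagreeing points and passes check 3, then all of its blocks are repairable.

Suppose that at least a $\xi$ fraction of the blocks in some layer are not repairable. By the hitting property, at least a $1-2\theta$ fraction of its bundles fail check 3. The tester then rejects with probability at least

$$(g/m)(1-2\theta)\ge\gamma_0,$$

which is a contradiction. Thus less than a $\xi$ fraction of the blocks in each layer are not repairable.

Construct a valid assignment from the roots downwards. If a block is repairable and its parent has not changed, use a polynomial witnessing repairability. Otherwise, use any polynomial of degree at most $t$ with the required constant term.

The fractions $e_\ell$ of changed positions satisfy

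$$e_\ell\le e_{\ell-1}+2\xi,\qquad e_0=0.$$

To store this assignment, we change at most a $2m\xi+\xi\theta$ fraction of the copy points, and at worst all other points. Hence

$$\operatorname{dist}(f,\mathcal C)\le2m\xi+\xi\theta+\xi\le\varepsilon.$$

This proves part 1.

**Step 6: The hidden pair.** Let $P_b$ be the law of the function that stores $X^b$, with unused coordinates set to zero. Then $P_0$ is supported on $\mathcal C$.

Distinct polynomials of degree at most $t$ differ on at least $B-t\ge\theta B$ positions. Consequently, $X^1$ differs from every valid assignment on at least a $\theta$ fraction of layer 1. By induction, it differs on at least a $\theta^m$ fraction of layer $m$.

More than half of the domain consists of copy points. Thus $P_1$ is supported at distance greater than $\theta^m/2=K_0\varepsilon$ from $\mathcal C$.

Finally, each domain point touches at most one position in each tree. Each position is touched by at most $2V+1=k^{o(1)}$ points, and $n\ge k^m$. Lemma 2 shows that the pair is $mt$-hidden, which proves part 2. ∎
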